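\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{{\hfill$\blacksquare$\vspace{.1in}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{{\bf Strategy-proof and Approximately Stable Job Matching without Gross Substitutes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the job-matching problem with known firm utilities and private worker disutilities, strategy-proofness and stability are compatible under gross substitutes. We determine, up to a constant factor, how much ex ante stability can be guaranteed when firm utilities are only submodular or subadditive. A random mechanism is $\alpha$-stable if, at every type profile, the expected payoffs of any firm and any set of workers add up to at least $\alpha$ times the surplus they can create on their own. The VCG mechanism can fail this test for every $\alpha>0$, even with one submodular firm. For subadditive firms that can each use at most $q$ workers, we construct a prior-free mechanism that is strategy-proof and individually rational in expectation, and $\Omega(1/\log q)$-stable, whatever the number of firms and workers. If utilities are submodular, every realized outcome is also strongly individually rational. The order is optimal: even with one submodular firm and Bayesian incentive constraints, no individually rational mechanism can guarantee more than $(1+o(1))/\ln q$.
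\end{abstract}

\newpage

\section{Introduction}

We study the labor market of \cite{KC82} under the informational assumptions of \cite{BM26}. Firms hire sets of workers and pay them salaries. The designer knows what each set of workers is worth to each firm, but does not know what each job costs each worker.

\cite{BM26} describe a hierarchy of conditions for the VCG mechanism. It leaves no firm with a loss exactly when utilities satisfy weak substitutes. It leaves no firm wishing to dismiss workers exactly when they are submodular. To guarantee stability together with strategy-proofness, one needs gross substitutes (see their Section~5.1 and the references there). Gross substitutes utilities are a negligible part of the submodular ones \citep{LLN06}, and so they turn to organizations that can forbid blocking.

This leaves open what a designer can do when blocking cannot be forbidden. Some coalition will gain by leaving, but one may hope to limit the gain. Call a mechanism {\sl $\alpha$-stable} if every coalition of a firm and some workers receives at least a fraction $\alpha$ of the surplus it could create by itself. Submodularity gives the VCG mechanism no such protection.

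\begin{example}\label{ex:one}
{\rm One firm values workers $w_1,w_2,w_3$ at $3,3,6$. Its utility for a set is the sum of these values, capped at $6$. This utility is submodular.\footnote{Up to scale, it is the utility of firm 1 in Example 3 of \cite{BM26}.} The disutilities are $2,2,5$. Each worker alone creates a surplus of $1$, and the efficient set $\{w_1,w_2\}$ creates $2$. The VCG mechanism pays $3$ to each of $w_1$ and $w_2$. The firm and $w_3$ both get a payoff of zero, although together they could create $1$. Hence VCG is not $\alpha$-stable for any $\alpha>0$.}\hfill$\square$
\end{example}

Suppose that each firm can use at most $q$ workers. A simple remedy is to let each firm hire only one worker and to run VCG in the resulting assignment game. This is $1/q$-stable. We show that the best guarantee is of order $1/\log q$. Our mechanisms may use lotteries. Agents are risk neutral, and both incentives and stability are evaluated at each type profile, before the lottery is drawn.

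Theorem~\ref{th:main} gives a strategy-proof and individually rational mechanism that is $\Omega(1/\log q)$-stable whenever firm utilities are subadditive. It uses no prior and no bound on disutilities, and the guarantee does not depend on the size of the market. If utilities are submodular, then in every realization no worker wants to quit and no firm wants to dismiss anyone. In that case a guarantee of the same order is compatible with obtaining any fixed fraction below one of the efficient surplus (Corollary~\ref{co:eff}).

Theorem~\ref{th:lower} shows that the logarithm cannot be removed, even with one submodular firm, a known prior, and Bayesian incentive constraints. With one firm a stable outcome always exists, so this loss is due to private information alone. Theorem~\ref{th:iff} shows that some restriction on complementarity is needed. A positive $\alpha$ is attainable if and only if no set of workers is worth more to a firm than the sum of its members.

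The difficulty in Theorem~\ref{th:main} is that strategy-proofness ties the workers' payoffs to the matching rule, while stability is a separate requirement for each coalition. A large total profit is of no help to a firm that receives none of it. Our mechanism gives workers their marginal products in a concave program over fractional matchings, and the program has two unusual features. First, larger teams are slightly less likely to be formed. This leaves a firm a share of order $1/\log q$ of the surplus of any team with at least two members. Second, a team is less likely to be formed when its members are heavily booked. This makes a worker's marginal product an upper bound on the cost of freeing some of her time, even when time is taken from many workers at once. A firm that relies on a single worker therefore has a credible alternative whenever some coalition is underpaid, and the alternative limits what the firm pays.

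Earlier work on matching without substitutes perturbs capacities \citep{NV18}, passes to large markets \citep{CKK19}, or changes the solution concept \citep{KM26}. \cite{KI18} study a multiplicative relaxation of stability, along with strategy-proofness, for hospitals with budgets. In their model wages count against a budget and are not subtracted from the employer's utility. \cite{De24} study strategy-proof procurement by one submodular buyer who must not make a loss, but do not consider blocking. The closest results are on core-competitive auctions \citep{GKP15,MT19}. They concern a single auctioneer, and we compare them with ours in Section~\ref{se:ca}. We know of no earlier logarithmic stability guarantee for competing submodular firms that is compatible with strategy-proofness.

The construction borrows several tools. Applying VCG to a fractional program and then scaling down the solution is due to \cite{LS11}. \cite{DRY11} optimize concave objectives over lotteries. Our penalty on team size is a multiplicative relative of the harmonic penalty used for cost recovery by \cite{DO17}. \cite{Fo16} control VCG payments by smoothing a range of lotteries with a power function.

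Section~\ref{se:mdl} presents the model and Section~\ref{se:mech} the mechanism. The three theorems are in Section~\ref{se:stab}. Section~\ref{se:di} discusses the role of lotteries and the relation to auctions.

\section{The model}\label{se:mdl}

There is a finite set $F$ of firms and a set $W$ of $n$ workers. Firm $f$ has a known, weakly increasing utility $u_f:2^W\to\Re_+$ with $u_f(\emptyset)=0$. The type of worker $w$ is a privately known vector $c_w\in\Re_+^F$, where $c_w(f)$ is her disutility of working for $f$. The {\bf surplus} of firm $f$ and workers $S$ is
\[
s_f(S):=u_f(S)-\sum_{w\in S}c_w(f).
\]

For a set function $h$ and $w\in S$, write $\partial_w h(S):=h(S)-h(S\setminus w)$. The function $h$ is {\bf submodular} if $\partial_wh(T)\ge\partial_wh(S)$ whenever $w\in T\subseteq S$. It is {\bf subadditive} if $h(S\cup T)\le h(S)+h(T)$ for all $S,T$. It satisfies {\bf weak substitutes} if $\sum_{w\in S}\partial_wh(S)\le h(S)$ for all $S$. A submodular utility is subadditive and satisfies weak substitutes.

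Firms have {\bf capacity} $q\ge2$ if $u_f(S)=\max\{u_f(T):T\subseteq S,\ |T|\le q\}$ for all $f$ and $S$. This always holds for $q\ge n$. A {\bf team} is a nonempty set of at most $q$ workers. We write $H_k:=\sum_{j=1}^k1/j$, with $H_0=0$, and
\[
\ell:=\lceil\log_2(2q)\rceil .
\]
Note that $\ell\ge2$, $q2^{-\ell}\le\frac12$, and $H_{q-1}\le\ell$.

A {\bf matching} $\mu$ gives the firms disjoint sets $\mu(f)$ of workers. The largest value of $\sum_fs_f(\mu(f))$ is denoted by $V$. An {\bf outcome} is a matching together with a salary $p_w\ge0$ for each employed worker, paid by her employer. A worker employed by $f$ has payoff $p_w-c_w(f)$, and an unemployed worker has payoff zero. Firm $f$ has payoff $u_f(\mu(f))-\sum_{w\in\mu(f)}p_w$. Following \cite{BM26}, an outcome is {\bf strongly individually rational (SIR)} if all payoffs are nonnegative and no firm gains by dismissing a subset of its workers.

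A {\bf mechanism} maps each profile of reported types to a lottery over outcomes. Let $\pi_f$ and $\pi_w$ be the expected payoffs under truthful reporting at a given profile. The mechanism is {\bf strategy-proof} if truthful reporting maximizes each worker's expected payoff, whatever the others report. It is {\bf individually rational (IR)} if $\pi_f\ge 0$ and $\pi_w\ge0$ for all agents at every profile. It is {\bf $\alpha$-stable} if, at every profile,
\begin{equation}\label{eq:stable}
\pi_f+\sum_{w\in S}\pi_w\ \ge\ \alpha\, s_f(S)\qquad\forall f\in F,\ \forall S\subseteq W.
\end{equation}
For an IR mechanism, (\ref{eq:stable}) says that no coalition can leave and give each member more than $1/\alpha$ times that member's expected payoff. Coalitions with several firms are covered by adding these inequalities. For a deterministic IR mechanism, $1$-stability is the usual notion of stability.

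Every set $S$ contains a set $T$ with $|T|\le q$ and $s_f(T)\ge s_f(S)$. So for an IR mechanism it is enough to check (\ref{eq:stable}) for teams.

\section{Strategy-proof Implementation}\label{se:mech}

The mechanism first chooses a fractional matching and then turns it into a lottery. A {\bf fractional matching} gives a weight $y_{fT}\ge0$ to each firm $f$ and team $T$, such that
\[
\sum_Ty_{fT}\le1\quad\forall f,\qquad\qquad \sum_f\bar y_{wf}\le1\quad\forall w,
\]
where $\bar y_{wf}:=\sum_{T\ni w}y_{fT}$. The next lemma assembles known techniques, and its proof is in the Appendix.

\begin{lemma}\label{lm:lottery}
Suppose that firm utilities are subadditive, and let $\gamma=\frac14$. There are functions $h_f\ge u_f$, with $h_f(\emptyset)=0$ and satisfying weak substitutes, such that every fractional matching $y$ admits a random matching $\mu$ with
\begin{equation}\label{eq:lottery}
\Pr[w\in\mu(f)]=\gamma\,\bar y_{wf},\qquad \E\big[u_f(\mu(f))\big]\ge\gamma\sum_Ty_{fT}\,h_f(T)\qquad\forall w,f.
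\end{equation}
If utilities are submodular, the same holds with $h_f=u_f$ and $\gamma=\frac12$. In that case the lottery can be taken to have the following form. Firm $f$ draws at most one team, drawing $T$ with probability $y_{fT}$. It hires only from the team it draws. Conditional on its drawing $T$, it hires each member of $T$ with probability $\frac12$.
\end{lemma}

Fix $h_f$ and $\gamma$ as in the lemma, using the second version when all utilities are submodular. They do not depend on the reports.

\subsection{The program}

Given reports $c$, define for each firm $f$ and team $T$
\[
g_f(T):=h_f(T)-\sum_{w\in T}c_w(f),\qquad v_{fT}:=\rho_{|T|}\max\{g_f(T),0\},\qquad\text{where }\ \rho_k:=1-\frac{H_{k-1}}{2\ell}.
\]
The function $g_f$ satisfies weak substitutes because it differs from $h_f$ by an additive function. The factor $\rho_k$ is the penalty on team size. It is decreasing in $k$ and lies in $[\frac12,1]$ for $k\le q$. In particular,
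\begin{equation}\label{eq:vs}
v_{fT}\ge\tfrac12s_f(T).
\end{equation}

Call a pair $(f,T)$ a {\bf column}. An {\bf array} $(x,t)$ assigns to each column an amount $x_{fT}\ge0$ of the firm's time and an amount $t_{wfT}\ge0$ of the time of each $w\in T$. We require $t_{wfT}>0$ whenever $x_{fT}>0$. The {\bf yield} of the column is
\[
z_{fT}:=x_{fT}\Big[1-\sum_{w\in T}\Big(\frac{x_{fT}}{t_{wfT}}\Big)^{\ell}\Big],
\]
with $z_{fT}=0$ if $x_{fT}=0$. Thus the yield is close to $x_{fT}$ when every member has time to spare. The {\bf value} of the array is
\[
\Phi(x,t):=\sum_{f,T}v_{fT}\,z_{fT}.
\]

The function $x^{\ell+1}/t^\ell$ is convex and homogeneous of degree one. Hence $\Phi$ is concave and homogeneous of degree one, and so it is superadditive: the value of a sum of arrays is at least the sum of their values. A {\bf standard piece} of size $\delta$ on $(f,T)$ is the array with $x_{fT}=\delta$, $t_{wfT}=2\delta$ for $w\in T$, and zeros elsewhere. Its value is at least $\delta v_{fT}/2$, since $q2^{-\ell}\le\frac12$.

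A {\bf plan} is an array that uses at most one unit of each agent's time:
\[
\sum_Tx_{fT}\le1\quad\forall f,\qquad\qquad\sum_{f}\sum_{T\ni w}t_{wfT}\le1\quad\forall w.
\]
Let $L$ be the largest value of a plan. The maximum is attained. Indeed, erasing the columns with $v_{fT}z_{fT}\le0$ does not lower $\Phi$, and afterwards $x_{fT}\le t_{wfT}$ throughout. The plans satisfying these inequalities form a compact set on which $\Phi$ is continuous.

The mechanism selects an optimal plan in which all columns with $v_{fT}z_{fT}\le0$ have been erased. From now on $(x,t)$ and $z$ refer to this plan, and its remaining columns are called {\bf used}. Set
\[
y_{fT}:=\rho_{|T|}\,z_{fT}.
\]
Since $0\le y_{fT}\le x_{fT}\le t_{wfT}$, this is a fractional matching. Used columns have $g_f(T)>0$, so
\begin{equation}\label{eq:yg}
y_{fT}\,g_f(T)=v_{fT}\,z_{fT}\qquad\text{for every column.}
\end{equation}

Let $L_{-w}$ be the largest value of a plan that uses none of $w$'s time. It does not depend on $w$'s report. The {\bf marginal product} of $w$ is $M_w:=L-L_{-w}\ge0$, and we write $M(S):=\sum_{w\in S}M_w$. For a firm $f$ and a team $S$, let
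\[
D_f(S):=\tfrac12v_{fS}-4M(S).
\]
The next lemma shows that $D_f(S)$ is a lower bound on what a unit of $f$'s time is worth.

\begin{lemma}\label{lm:plan}
The selected plan has the following properties.
\begin{enumerate}
\item[(i)] Let $0\le\delta_i\le1/(2\ell)$ for each worker $i$. Multiplying all entries $t_{ifT}$ by $1-\delta_i$, for all $i$ at once, lowers $\Phi$ by at most $2\sum_i\delta_iM_i$.
\item[(ii)] For every used column $(f,T)$ and every team $S$, we have $v_{fT}z_{fT}\ge x_{fT}D_f(S)$. Any firm $f$ with $D_f(S)>0$ for some team $S$ has $\sum_Tx_{fT}=1$.
\item[(iii)] If $(f,T)$ is used, $|T|\ge2$ and $w\in T$, then $v_{fT}\ge v_{f,T\setminus w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $C_i:=\sum v_{fT}\,x_{fT}^{\ell+1}/t_{ifT}^{\ell}$, where the sum is over used columns with $i\in T$. Then $\Phi=\sum_{f,T}v_{fT}x_{fT}-\sum_iC_i$. Multiplying $i$'s time entries by $\lambda>0$ multiplies $C_i$ by $\lambda^{-\ell}$ and changes no other term.

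Let $L_i(b)$ be the optimal value when $i$ has $b$ units of time and every other agent has one. This function is concave, with $L_i(1)=L$ and $L_i(0)=L_{-i}$. Hence, for $\epsilon>0$,
\[
M_i=L_i(1)-L_i(0)\ \ge\ \frac{L_i(1+\epsilon)-L_i(1)}{\epsilon}\ \ge\ C_i\,\frac{1-(1+\epsilon)^{-\ell}}{\epsilon}.
\]
Letting $\epsilon\to0$ gives $M_i\ge\ell C_i$. Since $(1-\delta_i)^\ell\ge1-\ell\delta_i\ge\frac12$, the loss is
\[
\sum_iC_i\big[(1-\delta_i)^{-\ell}-1\big]\le\sum_i2\ell\delta_iC_i\le2\sum_i\delta_iM_i.
\]

(ii) For small $\delta>0$, modify the plan in three steps. First, multiply the time entries of each member of $S$ by $1-2\delta$. By (i) this costs at most $4\delta M(S)$, and it raises no yield. Second, multiply all entries of column $(f,T)$ by $1-\delta/x_{fT}$. This costs at most $\delta v_{fT}z_{fT}/x_{fT}$. Third, add a standard piece of size $\delta$ on $(f,S)$, which gains at least $\delta v_{fS}/2$. The result is a plan, so optimality gives the first claim. If $\sum_Tx_{fT}<1$, the second step can be omitted, and optimality gives $D_f(S)\le0$.

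(iii) Erase column $(f,T)$ and add its entries, other than $w$'s time, to column $(f,T\setminus w)$. The entries moved have a yield of at least $z_{fT}$ on their own. By superadditivity, $\Phi$ changes by at least $z_{fT}(v_{f,T\setminus w}-v_{fT})$. This cannot be positive, and $z_{fT}>0$.
\end{proof}

\subsection{Salaries}

Each worker will receive an expected payoff of $\gamma M_w$. We have to decide which firms pay it. Let
\[
\eta:=\frac1{4\ell},\qquad d_{fw}:=\max\big(\{0\}\cup\{D_f(S):S\text{ is a team and }w\notin S\}\big).
\]
The number $d_{fw}$ measures $f$'s best alternative to $w$. For each used column $(f,T)$ and $w\in T$, define the {\bf ceiling}
\[
b_{wfT}:=\begin{cases}
z_{fT}\,(v_{fT}-v_{f,T\setminus w}) & \text{if }|T|\ge2,\\[3pt]
v_{fT}\,z_{fT}-\eta\, x_{fT}\,d_{fw} & \text{if }T=\{w\}.
\end{cases}
\]
Set $b_{wfT}=0$ on unused columns. The main step of the construction is that these ceilings cover every marginal product.

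\begin{lemma}\label{lm:ceil}
All ceilings are nonnegative, and $M_w\le\sum_f\sum_{T\ni w}b_{wfT}$ for every worker $w$.
\end{lemma}

\begin{proof}
Nonnegativity follows from Lemma~\ref{lm:plan}(ii) and (iii), as $\eta\le1$.

Fix $w$. We construct a plan that does not use her. Write $a_f:=x_{f,\{w\}}$, and note that $\sum_fa_f\le\sum_ft_{wf\{w\}}\le1$. Let $F'$ be the set of firms with $d_{fw}>0$. For $f\in F'$, choose a team $S_f\not\ni w$ with $D_f(S_f)=d_{fw}$. For each worker $i$, put
\[
\delta_i:=2\eta\sum_{f\in F':\ i\in S_f}a_f\ \le\ \frac1{2\ell}.
\]

First, multiply the time entries of each worker $i$ by $1-\delta_i$. By Lemma~\ref{lm:plan}(i), this costs at most
\[
2\sum_i\delta_iM_i=4\eta\sum_{f\in F'}a_fM(S_f).
\]
The new yields $z'$ satisfy $z'\le z$.

Second, erase every used column $(f,T)$ with $w\in T$. If $|T|\ge2$, add its entries, other than $w$'s time, to column $(f,T\setminus w)$. The entries moved have a yield of at least $z'_{fT}$ on their own. By superadditivity and Lemma~\ref{lm:plan}(iii), the cost is at most $z'_{fT}(v_{fT}-v_{f,T\setminus w})\le b_{wfT}$. If $T=\{w\}$, the cost is at most $v_{fT}z_{fT}$.

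Third, for each $f\in F'$ add a standard piece of size $\eta a_f$ on $(f,S_f)$. This gains at least $\eta\sum_{f\in F'}a_fv_{fS_f}/2$.

The result is a plan. Firm $f$ released $a_f$ units of time in the second step and takes back at most $\eta a_f$. Worker $i$ uses at most $1-\delta_i$ units after the second step, and the new pieces take $\delta_i$. None of $w$'s time is used. The first and third steps together gain at least $\eta\sum_fa_fd_{fw}$. Subtracting the cost of the second step gives $L_{-w}\ge L-\sum_f\sum_{T\ni w}b_{wfT}$.
\end{proof}

By Lemma~\ref{lm:ceil}, scaling down each worker's ceilings proportionally gives {\bf charges} $m_{wfT}$ with
\begin{equation}\label{eq:charges}
0\le m_{wfT}\le b_{wfT},\qquad\qquad\sum_f\sum_{T\ni w}m_{wfT}=M_w.
\end{equation}

The {\bf team mechanism} draws a matching from the lottery that Lemma~\ref{lm:lottery} associates with $y$. A worker $w$ hired by $f$ is paid her reported disutility $c_w(f)$ plus a bonus. In the submodular case the bonus is $m_{wfT}/y_{fT}$, where $T$ is the team that $f$ drew. Otherwise it is $\sum_{T\ni w}m_{wfT}/\bar y_{wf}$. In both cases, the expected bonus that $f$ pays to $w$ is $\gamma\sum_{T\ni w}m_{wfT}$.

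\begin{lemma}\label{lm:sp}
The team mechanism is strategy-proof. Its expected payoffs satisfy
\[
\pi_w=\gamma M_w,\qquad\pi_f\ge\gamma\sum_TP_{fT},\qquad\text{where }\ P_{fT}:=v_{fT}z_{fT}-\sum_{w\in T}m_{wfT}.
\]
\end{lemma}

\begin{proof}
The payoffs follow from (\ref{eq:lottery}), (\ref{eq:yg}) and (\ref{eq:charges}).

Fix the others' reports, and suppose that $w$ has type $c_w$ and reports $\hat c_w$. Put hats on the quantities computed from the false report. By (\ref{eq:yg}), $\hat L=\sum_{f,T}\hat y_{fT}\,\hat g_f(T)$. Her expected payoff, divided by $\gamma$, is therefore
\begin{align*}
\hat L-L_{-w}+\sum_f\sum_{T\ni w}\hat y_{fT}\big(\hat c_w(f)-c_w(f)\big)
&=\sum_{f,T}\hat y_{fT}\,g_f(T)-L_{-w}\\
&\le\sum_{f,T}v_{fT}\,\hat z_{fT}-L_{-w}\ \le\ L-L_{-w}.
\end{align*}
The first inequality uses $\hat z\ge0$. The second holds because the set of plans does not depend on the reports. Truthful reporting attains the bound.
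\end{proof}

\section{Stability}\label{se:stab}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that firms have capacity $q$, and let $\ell=\lceil\log_2(2q)\rceil$.
\begin{enumerate}
\item[(i)] If firm utilities are submodular, the team mechanism is strategy-proof and $\frac1{32\ell}$-stable. Every realized outcome is SIR, and the expected surplus is at least $V/16$.
\item[(ii)] If firm utilities are subadditive, the team mechanism is strategy-proof, IR and $\frac1{64\ell}$-stable. The expected surplus is at least $V/32$.
\end{enumerate}
\end{theorem}

\begin{proof}
Strategy-proofness is Lemma~\ref{lm:sp}.

\medskip\noindent
{\sc Individual rationality.} Let $(f,T)$ be a used column with $k=|T|\ge2$. Weak substitutes gives $\sum_{w\in T}g_f(T\setminus w)\ge(k-1)g_f(T)$. Therefore
\begin{align*}
\sum_{w\in T}b_{wfT}&\le z_{fT}\Big[k\rho_k\,g_f(T)-\rho_{k-1}\sum_{w\in T}g_f(T\setminus w)\Big]\\
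&\le z_{fT}\,g_f(T)\big[k\rho_k-(k-1)\rho_{k-1}\big]\ =\ z_{fT}\,g_f(T)\Big[\rho_k-\frac1{2\ell}\Big].
\end{align*}
Since $g_f(T)\ge v_{fT}$, this proves the first inequality below. The second follows from the definition of the ceiling:
\begin{equation}\label{eq:profit}
P_{fT}\ge\frac{v_{fT}z_{fT}}{2\ell}\quad\text{if }|T|\ge2,\qquad\qquad P_{fT}\ge\eta\,x_{fT}\,d_{fw}\quad\text{if }T=\{w\}.
\end{equation}
Thus every $P_{fT}$ is nonnegative, and the mechanism is IR by Lemma~\ref{lm:sp}.

\medskip\noindent
{\sc Stability.} Fix a firm $f$ and a team $S$, and write $D=D_f(S)$. We claim that
\begin{equation}\label{eq:claim}
\sum_TP_{fT}\ \ge\ \eta\,\big(D-M(S)\big).
\end{equation}
This is clear if $D\le0$. If $D>0$, Lemma~\ref{lm:plan}(ii) gives $\sum_Tx_{fT}=1$, and $v_{fT}z_{fT}\ge x_{fT}D$ on every used column of $f$. These columns are of three kinds.
\begin{itemize}
\item If $|T|\ge2$, then $P_{fT}\ge x_{fT}D/(2\ell)\ge\eta\,x_{fT}D$ by (\ref{eq:profit}).
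\item If $T=\{w\}$ and $w\notin S$, then $d_{fw}\ge D$. So $P_{fT}\ge\eta\,x_{fT}D$ by (\ref{eq:profit}).
\item If $T=\{w\}$ and $w\in S$, then $P_{fT}\ge x_{fT}D-M_w$ by (\ref{eq:charges}). As $P_{fT}\ge0$, it follows that $P_{fT}\ge\eta P_{fT}\ge\eta\,(x_{fT}D-M_w)$.
\end{itemize}
Adding these inequalities proves (\ref{eq:claim}).

By (\ref{eq:vs}), $D-M(S)\ge\frac14s_f(S)-5M(S)$. So (\ref{eq:claim}) gives $16\ell\sum_TP_{fT}+20M(S)\ge s_f(S)$. By Lemma~\ref{lm:sp},
\begin{equation}\label{eq:asym}
16\ell\,\pi_f+20\sum_{w\in S}\pi_w\ \ge\ \gamma\,s_f(S).
\end{equation}
Since $16\ell\ge20$, the mechanism is $\gamma/(16\ell)$-stable.

\medskip\noindent
{\sc Surplus.} Take an efficient matching in which every nonempty $\mu(f)$ is a team, and put a standard piece of size $\frac12$ on each such column $(f,\mu(f))$. This is a plan, and by (\ref{eq:vs}) its value is at least $V/8$. By (\ref{eq:lottery}) and (\ref{eq:yg}), the expected surplus is at least $\gamma L\ge\gamma V/8$.

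\medskip\noindent
{\sc Strong individual rationality.} Suppose that utilities are submodular, so that $h_f=u_f$. Bonuses are nonnegative, so no worker has a negative payoff. Let $f$ draw a team $T$ of size $k$, and let $w\in T$. If $k\ge2$, her bonus is at most
\[
\frac{v_{fT}-v_{f,T\setminus w}}{\rho_k}\ \le\ g_f(T)-\max\{g_f(T\setminus w),0\}\ \le\ \partial_wg_f(T),
\]
because $\rho_{k-1}\ge\rho_k$. If $k=1$, it is at most $g_f(T)=\partial_wg_f(T)$. In either case her salary is at most $\partial_wu_f(T)$. As $\mu(f)\subseteq T$, submodularity gives, for every $A\subseteq\mu(f)$,
\[
\sum_{w\in A}p_w\le\sum_{w\in A}\partial_wu_f(T)\le u_f(\mu(f))-u_f(\mu(f)\setminus A).
\]
So the firm does not gain by dismissing $A$. The case $A=\mu(f)$ shows that its payoff is nonnegative.
\end{proof}

Under submodularity, the loss of surplus can be made as small as one wishes.

\begin{corollary}\label{co:eff}
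Suppose that firms are submodular with capacity $q$, and let $0<\epsilon<1$. There is a strategy-proof and $\frac{\epsilon}{32\ell}$-stable mechanism whose realized outcomes are all SIR and whose expected surplus is at least $(1-\epsilon)V$ at every profile.
\end{corollary}

\begin{proof}
Run the team mechanism with probability $\epsilon$ and VCG otherwise. VCG is strategy-proof and efficient, and under submodularity its outcomes are SIR \citep[Theorem~2]{BM26}. In particular, it contributes a nonnegative amount to every payoff.
\end{proof}

Next we show that the order $1/\log q$ cannot be improved, even if the designer has a prior. A mechanism is {\bf Bayesian incentive compatible} if truthful reporting maximizes each worker's payoff in expectation over the others' types, when they report truthfully. It is {\bf interim IR for workers} if this expected payoff is nonnegative for every type. A strategy-proof and IR mechanism has both properties.

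\begin{theorem}\label{th:lower}
Let $K\ge2$ and $N\ge1$ be integers. There is a market with one submodular firm and $K^4N$ workers, whose types are independent and identically distributed, with the following property. If a mechanism is Bayesian incentive compatible and interim IR for workers, and satisfies (\ref{eq:stable}) on average over the prior, then
\[
\alpha\le\frac1{H_N}+\frac2K.
\]
Consequently, strategy-proof and IR mechanisms cannot guarantee more than $(1+o(1))/\ln q$ across submodular markets with capacity $q$, as $q\to\infty$.
\end{theorem}

\begin{proof}
Let $J=K^3$. Divide the $n=KJN$ workers into groups $A_1,\dots,A_K$ of size $JN$. Let $\kappa(S)$ be the number of unordered pairs in $S$ whose members belong to different groups, and set
\[
u_f(S)=n|S|-\kappa(S).
\]
Adding $w$ to $S$ raises utility by $n$ minus the number of members of $S$ outside $w$'s group. So $u_f$ is increasing and submodular.

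Let $c_w(f)=n-\theta_w$, where the $\theta_w$ are independent and uniform on $\{1,\frac12,\dots,\frac1N\}$.\footnote{This is a discrete equal-revenue distribution. The bound on information rents below is the usual one from \cite{My81}.} Then $s_f(S)=\sum_{w\in S}\theta_w-\kappa(S)$. For any weights $r\in[0,1]^W$ and any $S$,
\begin{equation}\label{eq:group}
\sum_{w\in S}r_w-\kappa(S)\ \le\ \max_i\sum_{w\in A_i}r_w.
\end{equation}
Indeed, if $S$ meets $A_i$, then $\kappa(S)\ge|S\setminus A_i|$.

Let $X_i$ be the number of workers in $A_i$ with $\theta_w=1$, and let $Y_i:=\sum_{w\in A_i}\theta_w=s_f(A_i)$. Then $X_i$ has mean $J$ and variance at most $J$, while $Y_i$ has mean $JH_N$ and variance at most $2J$. The expected maximum of $K$ variables with a common mean and variance at most $\sigma^2$ exceeds that mean by at most $\sqrt{K\sigma^2}$. Since $\sqrt{KJ}=J/K$,
\begin{equation}\label{eq:max}
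\E\max_iX_i\le J\Big(1+\frac1K\Big),\qquad\qquad\E\max_iY_i\le2JH_N.
\end{equation}

Fix a worker $w$. When $\theta_w=1/j$, let $a_j$ be her interim probability of being hired and $U_j$ her interim payoff. Then $U_N\ge0$, and incentive compatibility gives $U_j\ge U_{j+1}+a_{j+1}/(j(j+1))$ for $j<N$. Hence $\sum_{j=1}^NU_j\ge\sum_{j=2}^Na_j/j$. That is,
\[
\E\pi_w\ \ge\ \E\big[\theta_w\,{\bf 1}\{w\in\mu(f),\ \theta_w<1\}\big].
\]
The firm receives the total surplus less the workers' payoffs. By (\ref{eq:group}) and (\ref{eq:max}),
\[
\E\pi_f\ \le\ \E\big[\,|\{w\in\mu(f):\theta_w=1\}|-\kappa(\mu(f))\big]\ \le\ J\Big(1+\frac1K\Big).
\]
The same two displays show that the expected total surplus is at most $2JH_N$.

Now average (\ref{eq:stable}) over $S=A_1,\dots,A_K$ and over the prior:
\begin{align*}
\alpha JH_N&\le\E\pi_f+\frac1K\sum_{w\in W}\E\pi_w\\
&=\Big(1-\frac1K\Big)\E\pi_f+\frac1K\,\E\, s_f(\mu(f))\ \le\ J+\frac{2JH_N}{K}.
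\end{align*}
This is the stated bound. For the last claim take $K=\lceil(\ln q)^2\rceil$ and $N=\lfloor q/K^4\rfloor$. Then $n\le q$, so the firm has capacity $q$, and $H_N=(1-o(1))\ln q$.
\end{proof}

In this market the firm has many nearly equivalent groups and can profitably hire only one. Stability therefore requires the firm to keep most of the surplus. Incentive compatibility requires most of it to go to the workers.

Finally, we identify the markets in which some positive guarantee exists.

\begin{theorem}\label{th:iff}
There is a strategy-proof and IR mechanism that is $\alpha$-stable for some $\alpha>0$ if and only if
\begin{equation}\label{eq:single}
u_f(S)\le\sum_{w\in S}u_f(\{w\})\qquad\forall f\in F,\ \forall S\subseteq W.
\end{equation}
\end{theorem}

\begin{proof}
{\sc Sufficiency.} Allow each firm to hire at most one worker, and run VCG. The resulting payoffs lie in the core of the assignment game \citep{Le83}: they are nonnegative, and $\pi_f+\pi_w\ge s_f(\{w\})$ for all $f$ and $w$. For any team $S$, condition (\ref{eq:single}) gives $s_f(S)\le\sum_{w\in S}s_f(\{w\})\le q\pi_f+\sum_{w\in S}\pi_w$. So the mechanism is $1/q$-stable.

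\medskip\noindent
{\sc Necessity.} Suppose that such a mechanism exists and that (\ref{eq:single}) fails for firm $f$. Let $S$ be a minimal set at which it fails. Then $|S|\ge2$ and $\Delta:=u_f(S)-\sum_{w\in S}u_f(\{w\})>0$. Consider the profiles with $c_w(f)=u_f(\{w\})+\xi_w$ for $w\in S$, where $\xi\ge0$ and $\sigma(\xi):=\Delta-\sum_{w\in S}\xi_w>0$. Set every other disutility equal to $\max_{f'}u_{f'}(W)$.

At these profiles $s_f(S)=\sigma(\xi)$, and no other pair of a firm and a set has positive surplus. Let $a(\xi)$ be the probability that $\mu(f)=S$. The expected payoffs are nonnegative and add up to at most $a(\xi)\sigma(\xi)$. Hence $\alpha$-stability gives $a^*:=\inf_\xi a(\xi)\ge\alpha>0$.

A worker $w\in S$ can overstate $\xi_w$ by any positive $\delta<\sigma(\xi)$. She is then hired by $f$ with probability at least $a^*$. As the type she imitates has a nonnegative payoff, she obtains at least $\delta a^*$. Strategy-proofness thus gives $\pi_w\ge a^*\sigma(\xi)$. Adding over $w\in S$, we get $a(\xi)\ge|S|\,a^*$ for every $\xi$. So $a^*\ge2a^*$, a contradiction.
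\end{proof}

\section{Discussion}\label{se:di}

\subsection{The role of lotteries}

Theorem~\ref{th:main} protects against coalitions that know the type profile and form before the lottery is drawn. After the draw, it protects against unilateral deviations in the submodular case, but not against larger coalitions. For instance, a firm and a worker with a positive surplus may both be left idle. In the subadditive case, a firm may also make a loss in some realizations.

An organization that can make transfers which balance in expectation can close this gap. It can insure every agent, so that each receives exactly $\pi_f$ or $\pi_w$ in every realization. Expected payments, and hence incentives, are unchanged, and (\ref{eq:stable}) then holds for realized payoffs. We do not know whether a deterministic mechanism can achieve order $1/\log q$. For submodular firms, Theorem~\ref{th:lower} and the proof of Theorem~\ref{th:iff} place the best deterministic guarantee between $1/q$ and $(1+o(1))/\ln q$.

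We have not optimized the constants in Theorem~\ref{th:main}, and for small $q$ the bound $1/q$ is the better one. We also make no claim about computation, as the program has a column for every firm and team.

\subsection{Relationship to core-competitive auctions}\label{se:ca}

A market with one firm resembles an auction in which the firm is the auctioneer and its profit is the revenue. Example~\ref{ex:one} is then an instance of the low revenue of VCG noted by \cite{AM02}. \cite{GKP15} ask what fraction of the smallest core revenue a truthful auction can raise, and give tight answers for an advertising problem. \cite{MT19} obtain a fraction of order $1/\log n$ in binary single-parameter environments. So a logarithmic factor has precedents when there is one auctioneer.

Competing firms raise two further problems. Workers have multidimensional types, so a firm cannot set salaries without affecting where workers choose to go. Also, each firm has its own profit requirement, which depends on the payoffs of the workers it does not hire. Lemmas~\ref{lm:plan} and \ref{lm:ceil} meet all these requirements within a single VCG computation. Theorems~\ref{th:main} and \ref{th:lower} together show that, up to a constant factor, the worst case with any number of subadditive firms is no worse than the worst case with one submodular firm.

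Inequality (\ref{eq:asym}) also shows that the logarithm is needed only for firms. In the submodular case, no coalition can give its firm more than $32\ell$ times its expected payoff while giving each of its workers $40$ times hers.

\appendix

\section{Missing proofs}

\noindent
{\bf Proof of Lemma~\ref{lm:lottery}:} {\sc Submodular utilities.} We use sequential rounding, as in \cite{Al14}. Order the firms and let them draw teams independently. When $f$'s turn comes, it hires each member $w$ of its team who is still unemployed with probability $1/(2-\sum_{f'<f}\bar y_{wf'})$, which is at most one. By induction, $w$ is still unemployed at $f$'s turn with probability $1-\frac12\sum_{f'<f}\bar y_{wf'}$. This event is independent of $f$'s draw. So, conditional on drawing $T\ni w$, firm $f$ hires $w$ with probability exactly $\frac12$.

Order the members of $T$, and let $a_w$ be the marginal utility of $w$ given her predecessors in $T$. Then $\sum_{w\in T}a_w=u_f(T)$, and submodularity gives $u_f(B)\ge\sum_{w\in B}a_w$ for all $B\subseteq T$. Hence the expected utility of $f$, conditional on drawing $T$, is at least $u_f(T)/2$.

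\medskip\noindent
{\sc Subadditive utilities.} Draw $\theta$ uniformly from $[0,1]$, and let $R$ contain each worker independently with probability $\theta$. Define\footnote{This is twice the firm's Shapley value, which is its profit in \cite{SZ96}. To our recollection, similar averaging has been used in budget-feasible procurement, and we claim no novelty for it.}
\[
h_f(S):=2\,\E\big[u_f(S\cap R)\big].
\]
The sets $R$ and $W\setminus R$ have the same distribution, so $h_f(S)=\E[u_f(S\cap R)+u_f(S\setminus R)]\ge u_f(S)$.

Let $\phi_S(\theta):=\E[u_f(S\cap R)\mid\theta]$. This expectation is affine in each worker's inclusion probability, so $\sum_{w\in S}[\phi_S(\theta)-\phi_{S\setminus w}(\theta)]=\theta\phi_S'(\theta)$. Integrating by parts,
\[
\sum_{w\in S}\partial_wh_f(S)=2\int_0^1\theta\phi_S'(\theta)\,d\theta=2u_f(S)-h_f(S)\le h_f(S).
\]
Thus $h_f$ satisfies weak substitutes.

Given $y$, define $y'_{fB}:=\sum_Ty_{fT}\Pr[T\cap R=B]$ for each team $B$. This is a fractional matching, with
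\[
\bar y'_{wf}=\tfrac12\bar y_{wf},\qquad\qquad\sum_By'_{fB}\,u_f(B)=\tfrac12\sum_Ty_{fT}\,h_f(T).
\]
It remains to find a random matching with $\Pr[w\in\mu(f)]=\frac12\bar y'_{wf}$ and $\E[u_f(\mu(f))]\ge\frac12\sum_By'_{fB}u_f(B)$ for all $w$ and $f$.

We use the following theorem of \cite{Fe09}. If the functions $\psi_f$ are weakly increasing and subadditive, with $\psi_f(\emptyset)=0$, then for every fractional matching $y'$ there is a matching $\mu$ with $\sum_f\psi_f(\mu(f))\ge\frac12\sum_{f,B}y'_{fB}\psi_f(B)$.

Associate with each matching the vector of its indicators ${\bf 1}\{w\in\mu(f)\}$ and its utilities $u_f(\mu(f))$. Take the convex hull of these vectors, and add all points obtained by lowering utility coordinates. This set is closed and convex. If the required random matching did not exist, the target vector could be strictly separated from it. There would then be real numbers $r_{wf}$ and $\beta_f\ge0$ such that the functions $\chi_f(B):=\beta_fu_f(B)+\sum_{w\in B}r_{wf}$ satisfy
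\begin{equation}\label{eq:sep}
\max_\mu\sum_f\chi_f(\mu(f))<\tfrac12\sum_{f,B}y'_{fB}\,\chi_f(B).
\end{equation}
Each $\chi_f$ is subadditive on disjoint sets. So $\psi_f(B):=\max_{B'\subseteq B}\chi_f(B')$ is weakly increasing and subadditive, with $\psi_f(\emptyset)=0$ and $\psi_f\ge\chi_f$. Apply Feige's theorem to these functions, and replace each firm's set by a subset that attains the maximum defining $\psi_f$. The resulting matching contradicts (\ref{eq:sep}).\hfill$\blacksquare$

\end{document}
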